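# BAYESIAN BOOTSTRAPS FOR NONNEGATIVE U-STATISTICS: VALIDITY AT EVERY SAMPLE SIZE UP TO LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $f\ge 0$ be a kernel of order $m$ with finite mean $\theta$. Let $K$ be the conditional probability, given the data, that the Dirichlet U-statistic of $f$, formed with one auxiliary weight, does not exceed $\theta$. We prove that $\mathbf P(K\le\alpha)\le 2\alpha\log^2(1/\alpha)\log(m^2/\alpha)$ for $0<\alpha\le1/4$, at every sample size and under every distribution. Neither higher moments nor nondegeneracy are assumed. A bound of the same form holds for nonnegative multisample U-statistics and nonnegative dissociated exchangeable arrays. For one i.i.d. sample, the bootstrap probability has the best Bahadur exponent available to any p-value that is computed from the kernel values and is valid for all nonnegative kernels. We also obtain simultaneous bounds over bounded VC classes, and Projection Pursuit tests that hold their level in any dimension.

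*Key words and phrases:* Bahadur efficiency, Bayesian bootstrap, Dirichlet U-statistic, exchangeable array, finite-sample inference.

## 1. Introduction

The Bayesian bootstrap of Rubin (1981) and Lo (1987) replaces an unknown sampling distribution by one that can be simulated. Zhang (2001) applied it to U-processes by attaching a product of Dirichlet weights to each tuple of distinct observations. He proved a conditional central limit theorem and used it to calibrate Projection Pursuit (PP) tests. Han (2022) has since treated degenerate U-processes, and Chen and Kato (2020) give error bounds for a multiplier bootstrap under moment and nondegeneracy conditions. Product weights are also used for network and multiway clustered data; see Owen and Eckles (2012), Davezies, D'Haultfœuille and Guyonvarch (2021) and Sanders (2025).

The frequentist support for these methods comes from large-sample approximations. Such approximations need moment conditions, and they are delicate near degeneracy (Menzel (2021), LeMinh (2026), Hounyo, Lin, Song and Wang (2026)). They leave a basic question open: how often can a small Bayesian bootstrap probability be wrong, for the sample size and the distribution actually at hand?

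For a nonnegative mean the answer is known. Gaffke (2005) conjectured that the Bayesian bootstrap gives a valid p-value once a zero is added to the sample. Vlassis and Thomas (2026) proved this; see Ming et al. (2026b, Theorem 2.1). Related tests for a mean are studied by Ming et al. (2026a) and Zhu and Duchi (2026). These results apply to a kernel of order $m$ evaluated on $\lfloor n/m\rfloor$ disjoint blocks. That discards most kernel values, and for degenerate kernels or sparse networks it loses the rate of convergence.

We show that the complete Dirichlet U-statistic is calibrated at every order, up to logarithmic factors in the level. The bound is explicit. It does not depend on the sample size, the distribution or the nonnegative kernel, and it involves the order only through its logarithm. For i.i.d. samples with a square-integrable kernel of fixed order, the resulting confidence limit adapts to the standard deviation of the U-statistic, down to a floor of order $\theta/n$. Our bound is informative only at small levels, and for $m=1$ it is weaker than the theorem of Vlassis and Thomas. We do not know whether the logarithms can be removed at small levels when $m\ge2$.

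The proof uses no normal approximation. It rests on a functional that is concave in the entries containing any one unit. This functional is a Lagrangian for the product-weight empirical likelihood (Wood, Do and Broom (1996)) and a relative of the capacity of Gurvits (2008). We integrate it one coordinate at a time, in the spirit of Maurey (1991). Prékopa's theorem links it to bootstrap probabilities; for means, links between Dirichlet tails and empirical likelihood appear in Riou and Honda (2020). Finally, the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen (2013) removes all dependence on the sample size.

Section 2 defines the bootstrap and states the main results. Section 3 applies them to testing problems. The lemmas and proofs are collected in Section 4.

## 2. Finite-Sample Bounds for Dirichlet U-statistics and Dirichlet U-processes

Let $I$ be a finite set of units, divided into groups $I_1,\dots,I_k$ of sizes $n_1,\dots,n_k$. Fix integers $1\le m_g\le n_g$ and put $m=\sum_g m_g$. Let $\mathcal J$ consist of all $J\subset I$ with $|J\cap I_g|=m_g$ for every $g$. For an array $y\in[0,\infty)^{\mathcal J}$ and weights $w\in[0,\infty)^I$, set

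$$U(y,w)=\frac1{|\mathcal J|}\sum_{J\in\mathcal J}y_J\prod_{i\in J}w_i,\qquad U(y)=U(y,\mathbf 1).\tag{2.1}$$

The data form a random array $Y$, and the parameter is $\theta=EU(Y)$.

**Condition 1.** $Y_J\ge0$ and $EY_J<\infty$ for every $J\in\mathcal J$.

**Condition 2.** There are independent random elements $\xi_1,\dots,\xi_N$, an integer $r\ge1$ and sets $A_J\subset\{1,\dots,N\}$ with $|A_J|\le r$, such that $Y_J$ is a measurable function of $(\xi_j:j\in A_J)$. For each $j$, the sets $J$ with $j\in A_J$ have a unit in common.

The entries need not be identically distributed. Condition 2 covers the following cases.

- *U-statistics.* Here $Y_J=f(X_i:i\in J)$ for independent observations $X_i$ from one or several samples, and $r=m$.
- *Finite sections of infinite, dissociated, jointly or separately exchangeable arrays.* By the Aldous–Hoover representation (Kallenberg (2005, Ch. 7)), $Y_J$ is a function of independent variables indexed by the nonempty subsets of $J$. Thus $r=2^m-1$, and $r=3$ for dyadic or two-way clustered data.
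- *Counts of a subgraph with $m$ vertices in a graphon model of any sparsity.* Here $r=m(m+1)/2$.

Let $Z_i$, $i\in I$, and $Z_{0g}$, $1\le g\le k$, be independent standard exponential variables, independent of the data. Put

$$S_g=Z_{0g}+\sum_{i\in I_g}Z_i,\qquad W_i=n_gZ_i/S_g,\quad i\in I_g.\tag{2.2}$$

Then $W$ is uniformly distributed on $\Delta=\{w\in(0,\infty)^I:\sum_{i\in I_g}w_i\le n_g\text{ for all }g\}$. Write $\mathbf P^*$ and $E^*$ for probability and expectation given the data.

**Definition 2.1.** $U^*=U(Y,W)$ is the *augmented Dirichlet U-statistic*. Its conditional distribution function is $K(x)=\mathbf P^*(U^*\le x)$, and $q_\alpha=\inf\{x:K(x)\ge\alpha\}$.

For one sample of size $n$, $U^*$ is the Dirichlet U-statistic of Zhang (2001, (2.4)) multiplied by $(1-Z_{01}/S_1)^m\,n^m(n-m)!/n!$. This factor is $1+O_P(1/n)$ for fixed $m$. For $m=1$, $K$ is Gaffke's statistic. Let

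$$\ell_r(\alpha)=2\alpha\log^2(1/\alpha)\log(r^2/\alpha).$$

**Theorem 2.1.** *Under Conditions 1 and 2, for every $0<\alpha\le1/4$,*

$$\mathbf P\{K(\theta)\le\alpha\}\le\ell_r(\alpha).\tag{2.3}$$

Since $K$ is nondecreasing, (2.3) also holds for $K(\theta_0)$ under the hypothesis $\theta\le\theta_0$. If the entries are bounded above by a known constant $b$, the array $b-Y$ gives the corresponding result for the other side.

**Corollary 1.** *Assume Conditions 1 and 2.*

(i) *If $0<\alpha\le\beta\le1/4$ and $\ell_r(\alpha)\le\beta$, then $\mathbf P(q_\alpha>\theta)\le\beta$.*

(ii) *For such $\alpha$ and $\beta$, let $\kappa=\log(2\alpha)/\log(2\beta)$. Then*
$$\mathbf P\{q_{1/2}(q_\beta/q_{1/2})^\kappa>\theta\}\le\beta,$$
*where the limit is read as zero if $Y=0$.*

(iii) *If $U_1^*,\dots,U_B^*$ are conditionally independent replications of $U^*$ and $B\ge4$, then*
$$\mathbf P\Big(\min_{b\le B}U_b^*>\theta\Big)\le 2\ell_r(1/B).$$

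For fixed $r$ and small $\beta$ one can take $\alpha=\beta/\log^4(1/\beta)$, so that $\kappa\to1$ as $\beta\to0$. Thus a lower credible limit becomes a confidence limit of the same level after its logarithmic distance from the median is stretched by a universal factor, and that factor tends to one.

Negative moments of $U^*$ satisfy an inequality with no logarithmic factor. For $s>0$, let $H_s=\{E^*(U^*)^{-s}\}^{-1/s}$, with $H_s=0$ if the moment is infinite.

**Theorem 2.2.** *Under Conditions 1 and 2, $E(H_s^s)\le\theta^s$ for every $s>0$. In particular, $\mathbf P(\beta^{1/s}H_s>\theta)\le\beta$ for $0<\beta<1$.*

The next theorem limits how conservative the bootstrap can be. For i.i.d. observations with law $P_0$, write $P=P_0^m$ and $Pf=\int f\,dP$. For $\theta_0>0$, let

$$R=\inf\Big\{-\int\log w\,dP_0:\ w>0,\ \int w\,dP_0\le1,\ \int f(x_1,\dots,x_m)\prod_{j=1}^m w(x_j)\,dP\le\theta_0\Big\}.\tag{2.4}$$

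**Theorem 2.3.** (i) *Assume Conditions 1 and 2, and suppose the entries have finite variances and nonnegative covariances. For $0<\alpha\le1/4$,*

$$E(\theta-q_\alpha)_+\le6\log_2(1/\alpha)\Big\{2^{m/2}\sqrt{\operatorname{Var}U(Y)}+\theta\sum_g m_g^2/n_g\Big\}.$$

(ii) *Let $X_1,X_2,\dots$ be i.i.d. with law $P_0$, and let $f\ge0$ be a fixed symmetric kernel of order $m$ with $Pf<\infty$. If $K$ is computed from the first $n$ observations, then $-n^{-1}\log K(\theta_0)\to R$ almost surely.*

(iii) *Let $p_n$ be measurable functions of the array of kernel values. Suppose $\mathbf P(p_n\le\alpha)\le\alpha$ for all $\alpha$, under i.i.d. sampling from any law and for any nonnegative symmetric kernel of order $m$ with mean at most $\theta_0$. Then, in the setting of* (ii), *$\limsup_n(-n^{-1}\log p_n)\le R$ almost surely.*

The covariance condition in (i) holds for U-statistics of i.i.d. samples and for the exchangeable arrays above, because any two entries then belong to an infinite exchangeable sequence. Part (ii) is a counterpart of the large deviation principle of Ganesh and O'Connell (2000), and needs neither continuity nor boundedness of $f$.

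For the Dirichlet U-process, write $K_f$ for the function $K$ computed from the kernel $f$.

**Theorem 2.4.** *Let $X_1,\dots,X_n$ be i.i.d., with $n\ge\max(m,2)$. Let $\mathcal F$ be a countable class of symmetric kernels of order $m$ with values in $[0,1]$, whose subgraphs have VC dimension at most $V$, where $V\ge1$. For $0<\alpha\le1/4$,*

$$\mathbf P\{K_f(Pf+3/n)\le\alpha\text{ for some }f\in\mathcal F\}\le n^{9mV}\ell_m(\alpha).$$

**Remark 1.** The power of $\alpha$ in (2.3) is optimal. For a fixed nondegenerate, square-integrable kernel, the central limit theorem and Corollary 1 of Zhang (2001) show that $K(\theta)$ is asymptotically uniform.

**Remark 2.** The auxiliary weight and the omission of repeated indices are both needed. Without $Z_{01}$, take $m=1$ and Bernoulli observations with mean $1-1/n$. Then $K(\theta)=0$ with probability tending to $1/e$.

Next take $f(x,y)=1\{x=y\}$ and the uniform law on $n^3$ points, so that $\theta=n^{-3}$. If the diagonal is kept, the statistic is

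$$n^{-2}\sum_{i,j}W_iW_jf(X_i,X_j)\ge n^{-3}\Big(\sum_iW_i\Big)^2.$$

For every sample, it is at most $\theta$ with conditional probability at most $n^{-n}$.

**Remark 3.** Gaffke's inequality, which holds for all $\alpha\in(0,1)$, does not extend verbatim to $m=2$. Use the same kernel and the uniform law on $M$ points, where $\binom n2/M\to9$. A tie occurs with probability tending to $1-e^{-9}$. On that event,

$$K(\theta)\le\mathbf P\Big\{W_1W_2\le\tbinom n2/M\Big\}\to\mathbf P(Z_1Z_2\le9)<1-e^{-6}.$$

This example says nothing about $\alpha\le1/2$.

## 3. Hypothesis Testing in Arbitrary Dimension

### 3.1. Two general tests

Suppose each direction $a$ gives an array $Y^a$ that satisfies Conditions 1 and 2 and is jointly measurable in $a$ and the data. Let $\theta(a)$ and $H_s^a$ be the corresponding quantities. For a given positive measurable function $\theta_0$, consider

$$H_0:\theta(a)\le\theta_0(a)\text{ for all }a\qquad vs\qquad H_1:\theta(a)>\theta_0(a)\text{ for some }a.\tag{3.1.1}$$

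Fix probability measures $\mu$ on the directions and $\nu$ on $(0,\infty)$, and put

$$T=\iint\{H_s^a/\theta_0(a)\}^s\,\nu(ds)\,\mu(da).$$

**Proposition 1.** *Under $H_0$, $\mathbf P(T\ge1/\beta)\le\beta$ for $0<\beta<1$, at every sample size and in every dimension.*

This concerns the integral $T$ itself and does not account for error in evaluating it. For bounded kernels one may also search over directions.

**Proposition 2.** *In the setting of Theorem 2.4, let $0<\beta<1$ and choose $\alpha\le1/4$ with $n^{9mV}\ell_m(\alpha)=\beta$. Reject when $K_f(\theta_0+3/n)\le\alpha$ for some $f\in\mathcal F$.*

(i) *If $Pf\le\theta_0$ for all $f\in\mathcal F$, the rejection probability is at most $\beta$.*

(ii) *Fix $m$, $\beta$, $\theta_0>0$ and $\epsilon>0$, and let the class and the distribution vary with $n$. If $V\log n=o(n)$ and $Pf\ge\theta_0+\epsilon$ for some $f\in\mathcal F$, the rejection probability tends to one.*

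### 3.2. Location

Let the observations lie in $R^d$. The PP Wilcoxon kernel is $1\{a^\tau(x+y)>0\}$, with $\theta_0=1/2$ and $V\le d$. Both propositions apply, the second to any countable set of directions. Including the complementary kernels gives a two-sided test.

For two samples of arbitrary sizes, take $k=2$, $m_1=m_2=1$ and the kernel $1\{a^\tau x<a^\tau y\}$. Proposition 1 then tests a hypothesis about the Mann–Whitney probabilities alone. It does not require the two populations to coincide under $H_0$, as an exact permutation test does.

### 3.3. Dispersion

The kernel $\{a^\tau(x-y)\}^2/2$ is nonnegative and has mean $a^\tau\Sigma a$, where $\Sigma$ is the covariance matrix. For a positive definite $\Sigma_0$, Proposition 1 tests whether $\Sigma_0-\Sigma$ is positive semidefinite. Second moments suffice, whereas the test in Zhang (2001, Section 3.3) uses fourth moments. The present test is directed only against excess dispersion.

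### 3.4. Independence

For pairs $(x,y)$ and $(x',y')$, use the concordance kernel

$$1\{a_1^\tau(x-x')\cdot a_2^\tau(y-y')>0\}.$$

Under independence its mean is at most $1/2$, even with ties. The kernel is a Boolean combination of four half-spaces, so $V$ is at most a constant times the total dimension $d$. Proposition 2 detects a fixed excess of concordance whenever $d\log n=o(n)$.

### 3.5. Network density

Let $Y_{\{i,j\}}$ indicate an edge in a graphon model on $n$ vertices. To test $\theta\le\theta_0$ at level $\beta$, choose $\alpha\le1/4$ with $\ell_3(\alpha)\le\beta$ and reject when $K(\theta_0)\le\alpha$. The level holds for every graphon.

If the edge probabilities are at most a constant times $\theta$, then $\operatorname{Var}U(Y)=O(\theta^2/n+\theta/n^2)$. By Theorem 2.3(i), for fixed $\alpha$ the confidence limit falls short of $\theta$ by $O(\theta/\sqrt n+\sqrt\theta/n)$ on average, however sparse the graph is.

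## 4. Proofs of the Results

Put $\bar s=\min_g n_g/m_g$. Let $\Delta_0$ be the set of $w\in\Delta$ with $\sum_{i\in I_g}w_i=n_g$ for all $g$. For $0<s<\bar s$, define

$$C_s(y)=\inf_{w\in\Delta_0}\frac{U(y,w)^s}{\prod_{i\in I}w_i}.$$

This function is upper semicontinuous in $(s,y)$, hence measurable. Taking $w=\mathbf 1$ gives

$$C_s(y)\le U(y)^s.\tag{4.1}$$

We call $(y_J:i\in J)$ the $i$th row of $y$.

**Lemma 1.** *Let $0<s<\bar s$.*

(i) *When the entries outside a given row are held fixed, $C_s$ is an infimum of affine functions of that row.*

(ii) *$E\,U(y,W)^{-s}\ge1/C_s(y)$.*

**Proof.** Let $c_g=sm_g<n_g$ and $\phi(x)=x-1-\log x$, and set

$$D_s(y)=\inf_{z\in(0,\infty)^I}U(y,z)^s\exp\Big\{\sum_i\phi(z_i)\Big\}.$$

Write $z_i=\lambda_gw_i$ for $i\in I_g$, with $w\in\Delta_0$. The expression being minimized becomes

$$\frac{U(y,w)^s}{\prod_iw_i}\prod_g\lambda_g^{c_g-n_g}e^{n_g(\lambda_g-1)}.$$

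The best choice is $\lambda_g=1-c_g/n_g$. Hence

$$D_s=aC_s,\qquad a=\prod_ge^{-c_g}(1-c_g/n_g)^{c_g-n_g}.\tag{4.2}$$

Fix a unit $i$. No index is repeated in (2.1), so $U(y,z)=A+z_iB$, where neither $A$ nor $B$ involves $z_i$. The term $A$ does not involve row $i$, and $B\ge0$ is linear in that row. We have

$$u^s=\inf_{\lambda>0}\Big(\frac s{e\lambda}\Big)^se^{\lambda u}\quad(u\ge0),\qquad \inf_{z_i>0}e^{\lambda z_iB+\phi(z_i)}=1+\lambda B.$$

Therefore

$$D_s(y)=\inf_{\lambda,\ (z_j)_{j\ne i}}\Big(\frac s{e\lambda}\Big)^s\exp\Big\{\lambda A+\sum_{j\ne i}\phi(z_j)\Big\}(1+\lambda B),$$

which proves (i).

For (ii) we may assume $y\ne0$. Let $Z=(Z_i)_{i\in I}$ and $z\in(0,\infty)^I$, and write $zZ$ for the coordinatewise product. A change of variables and two applications of Jensen's inequality give

$$\begin{aligned}
E\,U(y,Z)^{-s}&=E\Big[U(y,zZ)^{-s}\prod_iz_ie^{(1-z_i)Z_i}\Big]\\
&\ge\exp\Big\{-sE\log U(y,zZ)-\sum_i\phi(z_i)\Big\}\\
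&\ge U(y,z)^{-s}\exp\Big\{-\sum_i\phi(z_i)\Big\}.
\end{aligned}$$

The last step uses $E\,U(y,zZ)=U(y,z)$. Thus $E\,U(y,Z)^{-s}\ge1/D_s(y)$.

The $S_g$ are independent gamma variables with shapes $n_g+1$, and they are independent of $W$. Since $U(y,Z)=U(y,W)\prod_g(S_g/n_g)^{m_g}$,

$$E\,U(y,Z)^{-s}=b\,E\,U(y,W)^{-s},\qquad b=\prod_g\frac{n_g^{c_g}\,\Gamma(n_g+1-c_g)}{\Gamma(n_g+1)}.$$

By (4.2), it remains to check that $ab\le1$. With $\psi(x)=\Gamma(x+1)e^xx^{-x}$, we have $ab=\prod_g\psi(n_g-c_g)/\psi(n_g)$. Convexity of $\log\Gamma$ gives $(\log\Gamma)'(x+1)\ge\log x$. So $\psi$ is nondecreasing, and $ab\le1$. ∎

Let $E_j$ denote integration over $\xi_j$ alone. For $0\le\rho\le1$, let

$$T_\rho=\prod_{j=1}^N\{\rho\,\mathrm{Id}+(1-\rho)E_j\}.$$

This operator is positive, preserves expectations and is a contraction on $L^1$. It acts on arrays entry by entry.

**Lemma 2.** *Under Conditions 1 and 2, for $0<s<\bar s$ and $0\le\rho\le1$,*

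$$T_\rho\{C_s(Y)\}\le\{T_\rho U(Y)\}^s\quad a.s.$$

*In particular, $EC_s(Y)\le\theta^s$.*

**Proof.** When only $\xi_j$ varies, the array changes within a single row. Lemma 1(i) therefore gives

$$\rho C_s(Y)+(1-\rho)E_jC_s(Y)\le C_s\big(\rho Y+(1-\rho)E_jY\big).$$

The array on the right again satisfies Conditions 1 and 2, with the same sets $A_J$. Repeating this step for $j=1,\dots,N$ yields $T_\rho\{C_s(Y)\}\le C_s(T_\rho Y)$. Now apply (4.1). The last assertion is the case $\rho=0$. ∎

For $\theta>0$, put

$$M_s=C_s(Y)/\theta^s\quad(0<s<\bar s),\qquad M_s=0\quad(s\ge\bar s),$$

and let $F=U(Y)/\theta-1$ and $\delta=E|F|$. Then $EF=0$. By Lemma 2 and (4.1),

$$EM_s\le1,\qquad M_s\le e^{sF}.\tag{4.3}$$

**Lemma 3.** *Fix a realization $Y=y\ne0$.*

(i) *$G(b)=K(e^b)$ is a positive, continuous, log-concave distribution function on the real line. There is $c>0$ such that $K(x)\ge cx^{\bar s}$ for all small $x>0$.*

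(ii) *Suppose $\theta>0$, $t>0$ and $K(\theta)\le e^{-t}$. Then there is $\gamma\in(0,\bar s]$ such that*

$$M_{u\gamma}\ge(1-u)e^{ut}\qquad\text{for all }0<u<1.\tag{4.4}$$

**Proof.** Choose $g$ with $n_g/m_g=\bar s$, and let $\bar W_g=n_g^{-1}\sum_{i\in I_g}W_i$. Then $U^*$ is at most a constant times $\bar W_g^{m_g}$, and $\mathbf P(\bar W_g\le u)=u^{n_g}$ for $0\le u\le1$. This gives the lower bound in (i) and the positivity of $G$. Also $0<U^*<\infty$ almost surely, so $G$ is a distribution function.

Substitute $w_i=e^{v_i}$ in the uniform distribution on $\Delta$. Up to a constant factor,

$$G(b)=\int1_D(v,b)\,e^{\sum_iv_i}\,dv,\qquad D=\Big\{(v,b):\sum_{i\in I_g}e^{v_i}\le n_g\ \text{for all }g,\ \ \log U(y,e^v)\le b\Big\}.$$

The function $\log U(y,e^v)$ is convex because $y\ge0$. Hence $D$ is convex and the integrand is log-concave in $(v,b)$. Marginals of log-concave functions are log-concave (Prékopa (1973)). Thus $\log G$ is finite and concave, and hence continuous.

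For (ii), choose $b_0\ge\log\theta$ with $G(b_0)=e^{-t}$. Let $\gamma$ be the slope of a supporting line of $\log G$ at $b_0$, so that

$$G(b)\le e^{-t+\gamma(b-b_0)}\qquad\text{for all }b.$$

Letting $b\to\infty$ shows that $\gamma>0$. Letting $b\to-\infty$ and using (i) shows that $\gamma\le\bar s$. Since $b_0\ge\log\theta$, we obtain $\mathbf P^*\{(U^*/\theta)^{-\gamma}\ge x\}\le e^{-t}/x$ for all $x>0$. Consequently

$$E^*(U^*/\theta)^{-u\gamma}\le\int_0^\infty ux^{u-1}\min(1,e^{-t}/x)\,dx=\frac{e^{-ut}}{1-u}.$$

Lemma 1(ii) now gives (4.4). ∎

The number $\gamma$ depends on the data, and its upper bound $\bar s$ grows with the sample size. The next lemma allows us to replace $\bar s$ by a multiple of $1/\delta$.

**Lemma 4.** *Under Conditions 1 and 2, with $\theta>0$, for every $s>0$,*

$$\mathbf P(M_s\ge1)\le2\exp\{-s\delta/(32r^2)\}.$$

**Proof.** Let $B=\{M_s\ge1\}$. We may assume that $s<\bar s$ and $\mathbf P(B)>0$. Take $\eta=1/(8r^2)$ and $\rho=(1-\eta)/(1+\eta)$.

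We use the following theorem of Mossel, Oleszkiewicz and Sen (2013). On a product of finite probability spaces, every positive function $h$ satisfies

$$\|T_\rho h\|_{p'}\ge\|h\|_p\qquad\text{if }p'<p<1\text{ and }\rho\le(1-p)/(1-p'),$$

where $\|h\|_p=(Eh^p)^{1/p}$. The inequality extends to $h=\epsilon+1_B$ on our product space, because $B$ can be approximated in measure by sets belonging to products of finite $\sigma$-fields. Take $p=\eta$ and $p'=-\eta$, and let $\epsilon\downarrow0$. This gives

$$E(T_\rho1_B)^{-\eta}\le1/\mathbf P(B).$$

By Lemma 2, $T_\rho1_B\le T_\rho M_s\le(1+T_\rho F)^s\le\exp(sT_\rho F)$. Hence $\zeta=-\eta sT_\rho F$ satisfies $Ee^\zeta\le1/\mathbf P(B)$. As $E\zeta=0$, Jensen's inequality gives

$$\exp(E|\zeta|/2)=\exp(E\zeta_+)\le1+Ee^\zeta\le2/\mathbf P(B).\tag{4.5}$$

It remains to bound $E|T_\rho F|$ from below. Each $Y_J$ involves at most $r$ of the $\xi_j$. So $\pi(x)=E\{\operatorname{sign}(F)\,T_xF\}$ is a polynomial of degree at most $r$. It satisfies $\pi(1)=\delta$ and $|\pi|\le\delta$ on $[0,1]$. The Markov brothers' inequality gives $|\pi'|\le2r^2\delta$ on $[0,1]$. Since $1-\rho\le1/(4r^2)$,

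$$E|T_\rho F|\ge\pi(\rho)\ge\delta/2.$$

Thus $E|\zeta|/2\ge s\delta/(32r^2)$, and (4.5) proves the lemma. ∎

**Proof of Theorem 2.1.** If $\theta=0$, then $Y=0$ and $K(\theta)=1$ almost surely. So let $\theta>0$, and put $t=\log(1/\alpha)$. For $\log4\le t\le6$ we have $\ell_r(\alpha)\ge2t^3e^{-t}\ge1$. We may therefore assume $t\ge6$.

On the event $\{K(\theta)\le\alpha\}$ the array is nonzero, and Lemma 3 supplies a number $\gamma$ satisfying (4.4). Combine (4.4) with (4.3), take logarithms, divide by $u$ and let $u\downarrow0$. This gives

$$\gamma F\ge t-1.\tag{4.6}$$

In particular, the event is null if $\delta=0$. For $\delta>0$, set

$$\gamma_0=2t^2(t-1)\alpha/\delta,\qquad\gamma_1=64r^2t/\delta.$$

Note that $\gamma_0<\gamma_1$. We distinguish three cases.

*Case 1: $\gamma\le\gamma_0$.* By (4.6), $F\ge(t-1)/\gamma_0$. Since $EF_+=\delta/2$, this has probability at most $t^2\alpha$.

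*Case 2: $\gamma\ge\gamma_1$.* Take $u=\gamma_1/(2\gamma)\le1/2$ in (4.4). Since $1-u\ge e^{-2u}$, we get $M_{\gamma_1/2}\ge1$. By Lemma 4, this has probability at most $2\alpha$.

*Case 3: $\gamma_0<\gamma<\gamma_1$.* By (4.4),

$$\int_{\gamma_0/2}^{\gamma_1}M_s\frac{ds}s\ge\int_{1/2}^1(1-u)e^{ut}\,du=\frac{e^t}{t^2}\big\{1-(1+t/2)e^{-t/2}\big\}\ge\frac4{5t^2\alpha}.$$

By (4.3), the expectation of the integral on the left is at most

$$\log\frac{2\gamma_1}{\gamma_0}=\log\frac{64r^2}{t(t-1)\alpha}\le1+t+2\log r.$$

The unknown scale $\delta$ has cancelled. Markov's inequality bounds the probability of this case by $\frac54t^2\alpha(1+t+2\log r)$.

Adding the three bounds and using $t\ge6$, we obtain

$$\mathbf P\{K(\theta)\le\alpha\}\le\alpha\Big\{t^2+2+\tfrac54t^2(1+t+2\log r)\Big\}\le2\alpha t^2(t+2\log r)=\ell_r(\alpha).\qquad∎$$

**Proof of Corollary 1.** If $q_\alpha>\theta$, then $K(\theta)\le\alpha$. This proves (i).

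For $Y\ne0$, apply the concavity of $\log G$ at the points $\log q_\alpha\le\log q_\beta<\log q_{1/2}$. It gives $\log(q_{1/2}/q_\alpha)\le\kappa\log(q_{1/2}/q_\beta)$, that is,

$$q_\alpha\ge q_{1/2}(q_\beta/q_{1/2})^\kappa\qquad\text{for all }0<\alpha\le\beta<1/2.\tag{4.7}$$

Hence (ii) follows from (i).

For (iii), note that $\ell_r(u)/u$ decreases on $(0,1/4]$ and that $\ell_r(1/4)\ge1$. Theorem 2.1 therefore gives

$$\mathbf P\{K(\theta)\le u\}\le\max(1,Bu)\,\ell_r(1/B),\qquad0<u\le1.$$

Let $\tau$ be the minimum of $B$ independent uniform variables, independent of the data. The probability in (iii) equals

$$E\{1-K(\theta)\}^B=\mathbf P\{K(\theta)<\tau\}\le(1+B\,E\tau)\,\ell_r(1/B)\le2\ell_r(1/B).\qquad∎$$

**Proof of Theorem 2.2.** For $s<\bar s$, Lemma 1(ii) gives $H_s^s\le C_s(Y)$, and Lemma 2 applies. For $s\ge\bar s$, the lower bound in Lemma 3(i) shows that $H_s=0$. The second assertion follows from Markov's inequality. ∎

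**Proof of Theorem 2.3.** We begin with (i). Write $W_J=\prod_{i\in J}W_i$. The formula for Dirichlet moments gives

$$E(W_JW_{J'})\le2^m,\qquad EW_J=\prod_g\prod_{j=1}^{m_g}\frac{n_g}{n_g+j}\ge1-\sum_gm_g^2/n_g.$$

Let $U_0^*=|\mathcal J|^{-1}\sum_JW_J$. Maclaurin's inequality, applied in each group, gives $U_0^*\le1$. Since the covariances are nonnegative,

$$E(U^*-\theta U_0^*)^2=|\mathcal J|^{-2}\sum_{J,J'}\operatorname{Cov}(Y_J,Y_{J'})\,E(W_JW_{J'})\le2^m\operatorname{Var}U(Y).$$

So $D=E^*|U^*-\theta|$ has expectation at most the expression in braces in (i).

By Markov's inequality, $q_{1/4}\ge\theta-4D$ and $q_{1/2}\le\theta+2D$. Apply (4.7) with $\beta=1/4$, for which $\kappa=\log_2(1/\alpha)-1\ge1$. Bernoulli's inequality gives

$$q_\alpha\ge\kappa q_{1/4}-(\kappa-1)q_{1/2}\ge\theta-6\kappa D.$$

This also holds when $Y=0$, and (i) follows.

Part (iii) is the change-of-measure argument of Raghavachari (1970). Let $w$ be feasible in (2.4), with $d_w=-\int\log w\,dP_0<\infty$. Small positive constants are feasible, so such $w$ exist. Add a point $\partial$ to the sample space, and let $f$ vanish whenever one of its arguments is $\partial$. Under the law

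$$P_1=wP_0+\Big(1-\int w\,dP_0\Big)\delta_\partial,$$

the kernel has mean at most $\theta_0$. Hence, for $\epsilon>0$,

$$P_0^n\Big\{p_n\le e^{-n(d_w+2\epsilon)},\ \prod_{i\le n}w(X_i)\ge e^{-n(d_w+\epsilon)}\Big\}\le e^{n(d_w+\epsilon)}P_1^n\{p_n\le e^{-n(d_w+2\epsilon)}\}\le e^{-n\epsilon}.$$

The Borel–Cantelli lemma and the strong law prove (iii). By Theorem 2.1, the same argument applies to $K(\theta_0)$ with an extra factor $O(n^3)$. Thus $\limsup_n\{-n^{-1}\log K(\theta_0)\}\le R$ almost surely.

To complete (ii), fix $\epsilon\in(0,1)$ and a large integer $L$, and put $\eta=L^{-m-1}$. Choose a finite measurable partition into cells of positive probability, and a symmetric function $f_0\ge0$ that is constant on products of cells, such that $P|f-f_0|\le\eta$.

Take any $w\in\Delta$ with $U(Y,w)\le\theta_0$. Let $S=\{i:w_i>L\}$, so that $|S|\le n/L$, and let $w_i'=w_i1\{i\notin S\}$. On each cell, let $\bar v$ be the average of the $w_i'$ over the observations in that cell. Let $v$ be the least positive multiple of $\eta$ that is at least $\bar v$. The step function $v$ ranges over a finite set that does not depend on $n$.

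The $o(1)$ terms below tend to zero almost surely, uniformly in $w$. By the strong law for the U-statistic of $|f-f_0|$, the $w'$-weighted U-statistic of $f_0$ is at most $\theta_0+L^m\eta+o(1)$. Since $f_0$ is a bounded step function and $w_i'\le L$, that statistic equals $\int f_0\prod_j\bar v(x_j)\,dP+o(1)$. Replacing $f_0$ by $f$, and then $\bar v$ by $v$, gives

$$\int f\prod_jv(x_j)\,dP\le\theta_0+2L^m\eta+m\eta(L+1)^{m-1}Pf+o(1),\qquad\int v\,dP_0\le1+\eta+o(1).$$

So for $L$ large, and then $n$ large, $v/(1+\epsilon)$ is feasible in (2.4). In particular,

$$\int\log v\,dP_0\le\epsilon-R.\tag{4.8}$$

Every $w$ that produces a given pair $(S,v)$ lies in the simplex

$$\sum_{i\notin S}\frac{w_i}{v(X_i)}+\epsilon\sum_{i\in S}w_i\le(1+\epsilon)n.$$

The volume of this simplex, divided by that of $\Delta$, is at most $(1+\epsilon)^n(\epsilon\eta)^{-n/L}\prod_{i\le n}v(X_i)$. There are at most $(eL)^{n/L}$ choices of $S$. Summing over the pairs and using (4.8), we find that almost surely

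$$\limsup_nn^{-1}\log K(\theta_0)\le2\epsilon-R+L^{-1}\log(eL^{m+2}/\epsilon).$$

Let $L\to\infty$ and then $\epsilon\downarrow0$. ∎

**Proof of Theorem 2.4.** We use a large auxiliary sample, as in Devroye (1982). Let $N'=2mn^2$, and let $X_1',\dots,X_{N'}'$ be i.i.d. with law $P_0$. Draw $X_1,\dots,X_n$ from these points with replacement. Let $P'$ be the $m$-fold product of the empirical law of the $X_j'$.

The drawn indices are distinct with probability at least $1/2$. Given distinct indices, the $X_i$ are i.i.d. with law $P_0$ and are independent of the undrawn points. Suppose also that the event in the theorem occurs, and let $f$ be the first kernel that witnesses it.

The proportion of $m$-tuples of indices that contain a drawn or repeated index is at most $(mn+m^2/2)/N'\le1/n$. So the conditional mean of $P'f$, given the indices and the $X_i$, is at most $Pf+1/n$. By Markov's inequality, $P'f\le Pf+2/n$ with conditional probability at least $1/(n+2)$. In that case $\bar f=\lceil nf\rceil/n$ satisfies $\bar f\ge f$ and $P'\bar f\le Pf+3/n$. Hence

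$$K_{\bar f}(P'\bar f)\le K_f(Pf+3/n)\le\alpha.\tag{4.9}$$

Now condition instead on the $X_j'$. The $X_i$ are then i.i.d., and $\bar f$ has mean $P'\bar f$. By Sauer's lemma, the kernels $\bar f$ have at most $\{n(N')^m+1\}^V$ distinct restrictions to $m$-tuples of the $X_j'$. By Theorem 2.1, each restriction satisfies $K_{\bar f}(P'\bar f)\le\alpha$ with probability at most $\ell_m(\alpha)$. In view of (4.9), the probability in the theorem is at most

$$2(n+2)\{n(N')^m+1\}^V\ell_m(\alpha).$$

Since $N'\le n^4$ and $2(n+2)\le n^3$, the coefficient is at most $n^{3+(4m+2)V}\le n^{9mV}$. ∎

**Proof of Proposition 1.** Theorem 2.2 and Fubini's theorem give $ET\le1$ under $H_0$. Apply Markov's inequality. ∎

**Proof of Proposition 2.** Part (i) follows from Theorem 2.4 and the monotonicity of $K_f$.

For (ii), take $f$ with $Pf\ge\theta_0+\epsilon$, and let $Y$ be its array. Since $\operatorname{Var}U(Y)\le m/n$, we have $U(Y)\ge\theta_0+3\epsilon/4$ with probability tending to one. Work on this event, and choose $L$ with $me^{-L}\le\epsilon/4$. Then

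$$U^*\ge(n/S_1)^m\,U(Y,Z\wedge L).$$

The last factor has conditional mean $(1-e^{-L})^mU(Y)\ge\theta_0+\epsilon/2$. Changing one $Z_i$ alters it by at most $mL^m/n$. The bounded differences inequality and a Chernoff bound for $S_1$ give $K_f(\theta_0+3/n)\le2e^{-cn}$ for large $n$, where $c>0$ depends only on $m$ and $\epsilon$. Since $\log(1/\alpha)=o(n)$, the test rejects on this event for all large $n$. ∎
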